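# How Many Tide States Does Rescue Craft Allocation Need? A Cube-Root Law for Uniform Incidents in a Square Sea

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integer program of Mucke, Renneke, Seesemann and Engelhardt for allocating rescue vessels to $m$ tidal stations grows with the number of tide states, so they replace the observed states by a short list. We determine how accurate any such list can be. We assume uniform incidents in a square sea, stations anywhere in it, a fixed number of vessel types of equal speed and unlimited range, and one vessel that is always afloat. Accuracy is measured by the distortion, the largest factor by which the cost ratio of two allocations is misjudged. For $m^{3/5}\le T\le m^{3/2}$, the best worst-case distortion with $T$ states is $(m^{3/2}/T)^{1/3}$, up to logarithmic factors. If only observed states may be used, the exponent doubles. Constant distortion takes $\Theta(m^{3/2})$ states. The optimum under the original simplification can be $\Theta(\sqrt m)$ times too expensive.

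**Keywords:** Search and Rescue, Tides, Scenario Reduction, Facility Location, Lower Bounds

## 1. Introduction

A rescue vessel cannot leave a harbour that has fallen dry. Mucke et al. [1] build this into the Rescue Craft Allocation Problem (RCAP). A *tide state* lists the station–vessel combinations that are afloat. The task is to assign vessels of $n$ types to $m$ stations so that the response time, averaged over incidents and tide states, is minimal.

One month of their data yields about 8700 states, and their integer program has a block of variables for each. They therefore sort the combinations by availability, which gives $O(mn)$ nested states, or $O(m)$ after averaging over vessel types. This is motivated by the strong correlation of the water levels, and it works well in their study. We ask how much can be guaranteed by this or any other choice of $T$ weighted states.

We study a square sea with uniform incidents, constant $n$, equal speeds, unlimited ranges and one vessel that is always afloat. A simplification has *distortion* at most $\alpha$ if it preserves the cost ratio of every two allocations within a factor $\alpha$. Throughout,
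$$m^{3/5}\le T\le m^{3/2},\qquad R:=m^{3/2}/T .$$

Our contribution has three parts, all concerning the worst case over station positions and tides.

1. The best distortion with $T$ states lies between $\Omega(R^{1/3}/\log^{4/3}2R)$ and $O(R^{1/3})$. The lower bound allows invented states and arbitrary weights. It persists when all correlations between water levels are arbitrarily close to 1.
2. The best distortion with $T$ reweighted *observed* states lies between $\Omega(R^{2/3}/\log^{2/3}2R)$ and $O(R^{2/3})$. States that never occur are thus polynomially more useful than real ones.
3. The optimum of the nested model of [1] can lose a factor $\Theta(\sqrt m)$. No allocation loses more than this order.

Section 2 reviews related work and Section 3 fixes the model. Section 4 proves the lower bounds. Section 5 analyses the nested model and gives the matching constructions. Sections 6 and 7 discuss the scope of the results and open questions.

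## 2. Related Work

Mucke et al. [1] prove that the RCAP is NP-hard and evaluate their simplifications by experiment, without an error bound. Nested distributions also appear in robust optimization, where they maximize a supermodular cost among all distributions with given marginals. See Agrawal et al. [2] and, for facility disruptions, Lu et al. [3].

Replacing a distribution by one with fewer atoms is known as scenario reduction [4]. The closest study of its limits is that of Rujeerapaiboon et al. [5]. They measure error in the type-1 and type-2 Wasserstein distances and show that invented scenarios improve on observed ones by at most a factor of $2$ and $\sqrt2$, respectively. For our measure the gain is polynomial. Goerigk and Khosravi [6] compute reduced scenario sets with multiplicative guarantees for robust, rather than expected, cost.

Sampling with a union bound over all solutions is standard [7]. Since our costs vary by a factor $O(\sqrt m)$, it readily shows that $O(m^{3/2})$ samples give constant distortion, and we do not claim that endpoint as new. Sparsifiers for sums of submodular functions [8, 9] apply to the response time *saved* by an allocation. For the response time itself they give only an additive error.

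The probability that a given set of vessels is entirely aground is an itemset frequency. Liberty et al. [10] prove that sampling is an essentially optimal sketch for such frequencies. Our phases adapt their device of tagging rows so that one conjunction isolates part of a database. Their setting has no geometry. Here the cost depends on where the floating vessels lie, and a simplification may treat different regions differently, which is what makes plain sampling suboptimal.

We also use two standard tools: sums over a quadtree as estimates of geometric costs, as in [11], and pairwise independent parity bits. We know of no earlier bounds on the trade-off studied here.

## 3. Model

### 3.1 Parameters

The sea is $[0,1)^2$ with Euclidean distance $d$. It contains $m$ stations, which may share positions. There is one incident type, and incidents are uniformly distributed. The $n$ vessel types have speed 1 and unlimited range. Hidden constants may depend on $n$ only.

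A *state* $e$ is a set of station–type pairs, called *afloat* in $e$. The other pairs are *aground*. The tide is a probability distribution $p$ on states. One pair, the *reserve*, belongs to every state, so that every incident can be answered.

### 3.2 Feasible Solutions

An *allocation* $M$ is a set of pairs that contains the reserve and has at most one pair per station. As in the integer program of [1], stations may stay unused. Fleet sizes and compatibilities select a subfamily of the allocations. When measuring distances, we identify a pair with the position of its station.

### 3.3 Objective Function

The cost of an allocation is
$$F_p(M)=\mathbb E_{e\sim p}\int_{[0,1)^2} d(x,M\cap e)\,dx .$$

**Definition 1.** A *$T$-simplification* of $p$ is a distribution $p'$ on at most $T$ states. It is *observed* if its support lies in that of $p$. Its *distortion* is
$$\max_{M}\frac{F_{p'}(M)}{F_p(M)}\Big/\min_{M}\frac{F_{p'}(M)}{F_p(M)} .$$

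If the distortion is $\alpha$, then for all fleet sizes and compatibilities, a $\beta$-approximate allocation for $p'$ is $\alpha\beta$-approximate for $p$.

We now put the objective in a combinatorial form. A *square* is always a half-open dyadic subsquare $Q$ of the sea, and $|Q|$ denotes its side. The squares of side $u$ form a *level*, and their values $|Q|^3$ sum to $u$. For a finite nonempty point set $A$ in the sea, let
$$\Phi(A)=\sum_{Q:\,Q\cap A=\emptyset}|Q|^3 .$$
Let $\Phi^\ell(A)$ be the same sum restricted to $|Q|\le\ell$.

**Lemma 2.**

(i) $\Phi(A)/12\le\int d(x,A)\,dx\le\sqrt2\,\Phi(A)$.

(ii) If $|A|\le N$, then some level of side at most $N^{-1/2}$ contributes at least $1/(6\sqrt N)$ to $\Phi(A)$.

(iii) If $\ell=1/s$ for a power of two $s$, then $\Phi^\ell(A)\le\Phi(A)\le 2s\,\Phi^\ell(A)$.

*Proof.* (i) The maximal squares disjoint from $A$ partition the sea minus $A$. Such a square $Q$ and its descendants contribute $2|Q|^3$ to $\Phi(A)$. The parent of $Q$ meets $A$, so $\int_Q d(x,A)\,dx\le2\sqrt2|Q|^3$. Also $\int_Q d(x,A)\,dx\ge\int_Q d(x,\partial Q)\,dx=|Q|^3/6$.

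(ii) Take the level with $2N\le u^{-2}<8N$. At least half of its squares miss $A$, and they contribute at least $u/2\ge1/(6\sqrt N)$.

(iii) A square of side $u\ge\ell$ that misses $A$ consists of $(u/\ell)^2$ such squares of side $\ell$. So level $u$ contributes at most $u/\ell$ times as much as level $\ell$. Sum over $u$. ∎

Call $Q$ *empty* for $M$ in $e$ if it contains no pair of $M\cap e$. Let $h_p(Q,M)$ be the probability of this event, and put
$$\Psi_p(M)=\mathbb E_{e\sim p}\,\Phi(M\cap e)=\sum_Q|Q|^3\,h_p(Q,M).$$
Define $\Psi^\ell_p$ from $\Phi^\ell$ in the same way. By Lemma 2(i), replacing $F$ by $\Psi$ changes every distortion by at most a constant factor.

## 4. Lower Bounds

All lower bounds use one vessel type, so states and allocations are sets of stations. The reserve lies at the origin and is tacitly added to every set that is used as an allocation.

### 4.1 The Instance

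Let $a=2^L\ge4$ satisfy $a^3L\le R/512$. Let $K=2^k$ be the largest power of two not exceeding $\sqrt m/(2a)$, and put
$$b=K^2,\qquad t=\lfloor b/(4L)\rfloor,\qquad \lambda=1/(aK).$$
From $2^{16}\le R\le m^{9/10}$ we get $a\le m^{3/10}/8$ and $K>\sqrt m/(4a)\ge2m^{1/5}>16$. Hence $k\ge5$ and $L\le2k$, so $4L\ln(aK)\le17k^2\le b$. It follows that
$$Kt\ \ge\ \frac{K^3}{8L}\ \ge\ \frac{m^{3/2}}{512\,a^3L}\ \ge\ T
\qquad\text{and}\qquad \exp\Big(-\frac b{4L}\Big)\le\lambda. \tag{1}$$

**Stations.** The squares of side $1/a$ are *cells*, and their centres are *hubs*. The centres of the squares of side $\lambda$ are *grid points*. The $K$ elements of $\mathbb F_2^k$ are *phases*.

Number the grid points of each cell from $0$ to $K^2-1$ by visiting quadrants recursively. The points in a square of side $2^j\lambda$ then agree in all but their last $2j$ binary digits, and those digits take all values. Let $z(y)\in\mathbb F_2^k$ consist of the last $k$ digits of the number of $y$. We place:

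- two *grid stations* $(y,0)$ and $(y,1)$ at every grid point $y$;
- $K$ *markers* at every hub, one for each phase;
- $b$ *index stations* at every hub, one for each index in $[b]=\{1,\dots,b\}$.

Together with the reserve, these are at most $4/\lambda^2\le m$ stations. The remaining stations lie at the origin and affect no cost.

**Tide.** Draw a phase $\tau$ and $L$ indices, all uniformly and independently. The grid station $(y,\beta)$ is afloat if and only if $\langle z(y),\tau\rangle=\beta$. At the hubs, exactly the markers of phase $\tau$ and the index stations with a drawn index are afloat. The stations at the origin are always afloat.

Let $X$ be the set of all markers. Let $H_I$ be the set of index stations with index in $I$. Let $D_\sigma$ be the set of grid stations and markers that are aground in phase $\sigma$.

The set $D_\sigma$ serves the sea well on average over the other phases, but fails completely in phase $\sigma$. A simplification must decide which sets of index stations repair this failure. By (1), it has only $t$ states per phase on average with which to do so.

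### 4.2 True Costs

Let $g(\sigma,\tau)$ be the sum of $|Q|^3$ over all squares smaller than a cell that contain no grid station of $D_\sigma$ afloat in phase $\tau$.

**Lemma 3.** If $\sigma\ne\tau$, every cell contains a grid station of $D_\sigma$ that is afloat in phase $\tau$. If one of $\sigma,\tau$ is fixed and the other is uniform, then $\mathbb E\,g(\sigma,\tau)\le4\lambda$.

*Proof.* The station afloat at $y$ in phase $\tau$ lies in $D_\sigma$ exactly when $\langle z(y),\sigma+\tau\rangle=1$. All values of $z$ occur in every cell, which gives the first claim.

For $0\le j<k$, a square of side $2^j\lambda$ contains such a point unless the last $\min(2j,k)$ digits of $\sigma+\tau$ vanish. This has probability at most $4^{-j}+1/K$. The levels of side less than $\lambda$ contribute at most $\lambda$ in total. Thus
$$\mathbb E\,g\le\lambda+\sum_{j=0}^{k-1}2^j\lambda\,(4^{-j}+1/K)\le4\lambda. \qquad ∎$$

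**Definition 4.** A *basic set* is a set $D_\sigma\cup X$, or a set $D_\sigma\cup H_J$ with $|J|\ge b/2$. An allocation is *safe* if, for each cell, it contains the part of some basic set that lies in this cell. The basic set may depend on the cell.

Let $S=D_\sigma\cup H_I$ be the random allocation in which $\sigma$ is uniform and, independently, each index belongs to $I$ with probability $1/L$.

**Lemma 5.**

(i) Every safe $M$ has $\Psi_p(M)\le6\lambda$.

(ii) $\mathbb E\,\Psi_p(S)\ge3a\lambda/32$.

(iii) For every phase $\sigma$ and every $J$ with $|J|\le b/(2L)$, we have $\Psi_p(D_\sigma\cup H_J)\ge3a\lambda/16$.

*Proof.* (i) Consider a cell and the phase $\sigma$ of its basic set. If that set is $D_\sigma\cup X$, the cell is never empty. If it is $D_\sigma\cup H_J$, then by Lemma 3 the cell is empty only if $\tau=\sigma$ and no drawn index lies in $J$. This has probability at most $2^{-L}/K=\lambda$. So the levels of side at least $1/a$ contribute at most $2\lambda$. Lemma 3 bounds the smaller levels by $4\lambda$, because all cells carry the same grid and the bound can be applied cell by cell.

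(ii), (iii) If $\tau=\sigma$ and the allocation uses no drawn index, only its reserve is afloat. Three quadrants of the sea are then empty and contribute $3/8$. In (ii) this event has probability at least $(1-1/L)^L/K\ge1/(4K)$. In (iii) it has probability at least $(1-1/(2L))^L/K\ge1/(2K)$. Finally, $1/K=a\lambda$. ∎

### 4.3 Arbitrary States

Fix any $T$-simplification $p'$. For a square $Q$ of side at least $1/a$, let $w_Q$ be the maximum of $h_{p'}(Q,B)$ over all basic sets $B$. The next lemma shows that, within $Q$, the simplification makes some basic set look almost as bad as $S$.

**Lemma 6.** $\mathbb E\,h_{p'}(Q,S)\le5w_Q+\lambda$.

*Proof.* We may assume that $Q$ does not contain the reserve. For a state $e$ of $p'$, let $Z(e)$ be the set of indices of its afloat index stations in $Q$. The square $Q$ is empty for $S$ in $e$ exactly when
$$e\cap Q\cap D_\sigma=\emptyset\qquad\text{and}\qquad Z(e)\cap I=\emptyset .$$
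Discard the states for which the first condition fails for every $\sigma$. We bound the contribution of the others in three classes.

*No marker in $Q$ is afloat.* If $Q$ is empty for $S$ in such a state, it is also empty for $D_\sigma\cup X$. These states contribute at most $w_Q$.

*$|Z(e)|>b/4$.* The second condition has probability at most $\exp(-b/(4L))$. By (1), these states contribute at most $\lambda$.

*The remaining states.* Each has an afloat marker in $Q$, and $D_\sigma$ contains all markers of phases other than $\sigma$. So the first condition holds for exactly one phase $\sigma(e)$, and these states contribute
$$\frac1K\sum_e p'(e)\Pr[Z(e)\cap I=\emptyset]. \tag{2}$$
Split them into groups of at most $t$ states with a common value of $\sigma(e)$. By (1), at most $K+T/t\le2K$ groups are needed. It suffices to show that each group adds at most $2w_Q$ to the sum in (2), since (2) is then at most $4w_Q$.

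Fix a group $\Gamma$ with phase $\gamma$. Call $e\in\Gamma$ *missed* if $Z(e)\cap I=\emptyset$, and let $U$ be the union of $Z(e)$ over the missed states. If $|U|\le b/2$, then $D_\gamma\cup H_{[b]\setminus U}$ is a basic set for which $Q$ is empty in every missed state. Therefore
$$\sum_{e\in\Gamma}p'(e)\Pr\big[e\text{ is missed and }|U|\le b/2\big]\le w_Q. \tag{3}$$

Now condition on a fixed $e\in\Gamma$ being missed. A state $e'\in\Gamma$ with $|Z(e')\setminus Z(e)|=r$ is then missed with probability $(1-1/L)^r$. Since $r(1-1/L)^r\le r\exp(-r/L)\le L/2$, the conditional expectation of $|U\setminus Z(e)|$ is at most $tL/2\le b/8$. By Markov's inequality and $|Z(e)|\le b/4$, we have $|U|\le b/2$ with conditional probability at least $1/2$. Hence (3) gives $\sum_{e\in\Gamma}p'(e)\Pr[e\text{ is missed}]\le2w_Q$. ∎

**Theorem 7.** For $m^{3/5}\le T\le m^{3/2}$, there is an instance with $m$ stations and one vessel type on which every $T$-simplification has distortion $\Omega(R^{1/3}/\log^{4/3}2R)$.

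*Proof.* If no admissible $a$ exists, then $R$ is bounded and the claim is trivial. Otherwise take $a$ maximal, so that $a=\Omega((R/\log R)^{1/3})$ and $L=O(\log R)$.

Let $W$ be the maximum of $\Psi_{p'}$ over the safe allocations. There are at most $4/\lambda^2$ station positions, so $\lambda\le12W$ by Lemma 2(ii). We bound $\mathbb E\,\Psi_{p'}(S)$ level by level. The whole sea is never empty.

Consider one of the $L$ levels with $1/a\le u\le1/2$. In each of its squares $Q$, take the stations of a basic set attaining $w_Q$. Their union is safe, so $\sum_Q u^3w_Q\le W$. By Lemma 6, this level contributes at most $5W+u\lambda$.

Next consider the squares smaller than a cell, for a fixed outcome of $S$ and a fixed state. The allocations $S$ and $D_\sigma\cup X$ differ only at hubs. So a square without a hub that is empty for $S$ is empty for $D_\sigma\cup X$. A square $Q$ with a hub that is empty for $S$ has three children without a hub. They are empty for $D_\sigma\cup X$ and contribute $\frac38|Q|^3$ to its cost. The small squares therefore contribute at most $(1+\frac83)\Psi_{p'}(D_\sigma\cup X)\le4W$.

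Altogether, $\mathbb E\,\Psi_{p'}(S)\le5LW+\lambda+4W\le(5L+16)W$. By Lemma 5(ii), some outcome of $S$ has
$$\frac{\Psi_{p'}(S)}{\Psi_p(S)}\le\frac{32(5L+16)W}{3a\lambda}.$$
By Lemma 5(i), some safe $M$ has $\Psi_{p'}(M)/\Psi_p(M)\ge W/(6\lambda)$. The distortion is thus $\Omega(a/L)$. ∎

**Corollary 8.** For every $\eta>0$, Theorem 7 holds, with a constant independent of $\eta$, for a tide in which the water levels at any two stations have correlation at least $1-\eta$.

*Proof.* Let $p^\circ$ follow $p$ with probability $1/2$. Otherwise it is high water, and every station is afloat. Then $F_p/2\le F_{p^\circ}\le F_p$, so distortions change by a factor of at most 2.

Give the vessels draught 1. Let all levels equal $\Lambda\ge1$ at high water. At other times, let the level be 1 at afloat stations and 0 at the others. Every level is $\Lambda$ times the same fair indicator plus a term in $[0,1]$. All correlations therefore tend to 1 as $\Lambda\to\infty$. ∎

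### 4.4 Observed States

**Theorem 9.** For $m^{3/5}\le T\le m^{3/2}$, every observed $T$-simplification of the instance of Theorem 7 has distortion $\Omega(R^{2/3}/\log^{2/3}2R)$.

*Proof.* Every state $e$ of $p'$ now has a phase $\tau(e)$ and between 1 and $L$ indices. We find one allocation that is overestimated and one that is underestimated, each by a factor $\Omega(a)$.

Split the states into at most $2K$ groups, each with at most $t$ states and a common phase. Some group, of phase $\gamma$ say, has weight at least $1/(2K)$. The set $U$ of its indices has size at most $tL\le b/4$. In all states of this group, the safe allocation $M=D_\gamma\cup H_{[b]\setminus U}$ has only its reserve afloat. So $\Psi_{p'}(M)\ge3/(16K)=3a\lambda/16$, whereas $\Psi_p(M)\le6\lambda$.

By (1), at least half of the phases occur in at most $2t$ states of $p'$. By Lemma 3, one such phase $\sigma$ satisfies $\sum_e p'(e)\,g(\sigma,\tau(e))\le8\lambda$. Form $J$ by taking one index from each state of $p'$ with phase $\sigma$, and put $M'=D_\sigma\cup H_J$. No cell is empty for $M'$ in any state of $p'$, so $\Psi_{p'}(M')\le8\lambda$. Since $|J|\le2t\le b/(2L)$, Lemma 5(iii) gives $\Psi_p(M')\ge3a\lambda/16$.

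The distortion is thus $\Omega(a^2)$. ∎

Theorems 7 and 9 do not depend on comparing fleets of different sizes. Carry out the construction for $\lfloor m/2\rfloor$ stations and put the rest at the origin. Every allocation above can then be filled up to exactly $\lfloor m/2\rfloor$ vessels without changing any cost.

### 4.5 Withdrawing Vessels

Mucke et al. ask how response times change when vessels are removed. Too few states can make the answer badly wrong.

**Theorem 10.** For $m^{3/5}\le T\le m^{3/2}$, there is an instance with $m$ stations and one vessel type such that every $T$-simplification $p'$ admits allocations $M\subseteq M^+$ with
$$F_{p'}(M)\le3F_{p'}(M^+)\qquad\text{and}\qquad F_p(M)=\Omega\big((R/\log2R)^{1/5}\big)\,F_p(M^+).$$

*Proof.* Take $a\ge4$ maximal with $a^5L\le R/512$. If there is none, $M=M^+$ will do. By (1), $Kt\ge Ta^2$.

For each hub $x$ and each state $e$ of $p'$ with an afloat marker, label $(e,x)$ with the phase of an afloat marker nearest to $x$. Some phase $\sigma$ labels at most $Ta^2/K\le t$ pairs. For each of them, put into $J$ the index of one index station afloat at $x$ in $e$, if there is one. Let
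$$M=D_\sigma\cup H_J,\qquad M_1=M\cup X,\qquad M_2=M\cup H_{[b]} .$$
Both $M_1$ and $M_2$ are safe, so Lemmas 2 and 5 give $F_p(M)=\Omega(a)F_p(M_i)$ for $i=1,2$.

Fix a state $e$ of $p'$ and a point $y$ of the sea, and let $d_i=d(y,M_i\cap e)$. We claim that $d(y,M\cap e)\le d_1+2d_2$. This is clear if a station of $M\cap e$ attains $d_1$ or $d_2$. Otherwise $d_1$ is attained by a marker, and $d_2$ by an index station at some hub $x$. The marker that labels $(e,x)$ lies within $d_1+d_2$ of $x$. If its phase is not $\sigma$, it belongs to $M$. If its phase is $\sigma$, then $M$ has an afloat index station at $x$. The claim follows in both cases.

Hence $F_{p'}(M)\le F_{p'}(M_1)+2F_{p'}(M_2)$. Let $M^+$ be whichever of $M_1,M_2$ has the larger value of $F_{p'}$. ∎

If only the stations of $M^+$ may be used, then $M^+$ is optimal under both tides. The allocation $M$ is then a 3-approximation in the simplified model, although its true ratio grows polynomially with $R$.

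## 5. Simplifications

### 5.1 Sorting by Availability

The rule of [1] draws $\theta$ uniformly from $[0,1)$ and declares afloat the pairs whose true availability exceeds $\theta$. With one vessel type, its two variants coincide.

**Theorem 11.** Every allocation costs $O(\sqrt m)$ times the optimum. There are instances with one vessel type on which the unique optimum under the rule of [1] costs $\Omega(\sqrt m)$ times the true optimum.

*Proof.* By Lemma 2, all costs lie between $1/(72\sqrt m)$ and $\sqrt2$.

Let $q=\lfloor\sqrt{(m-1)/3}\rfloor$. Place a set $A$ of $2q^2$ stations at distinct points other than the origin, among them the $q^2$ centres of a regular $q\times q$ subdivision of the sea. Place a second set $B$ of $q^2$ stations at these centres. The reserve and any remaining stations lie at the origin and are always afloat. There are $2q^2$ vessels besides the reserve. With probability $1/6$ exactly $A$ is aground, with probability $1/3$ exactly $B$ is aground, and otherwise everything is afloat.

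The rule produces three states: both sets afloat, only $A$ afloat, and neither afloat. Their probabilities are $2/3$, $1/6$ and $1/6$. The allocation $A$ is optimal in each of them. Every other allocation omits a station of $A$ and is strictly worse in the second state. So $A$ is the unique simplified optimum.

Its true cost is $\Omega(1)$, since with probability $1/6$ only its reserve is afloat. Using both stations at each centre costs at most $1/q$. ∎

The displayed formula in [1] uses a non-strict threshold, which changes the three probabilities to $5/6$, $1/6$ and $0$. The proof is unaffected. The water levels can again be chosen as in Corollary 8.

### 5.2 Sampling

Let $s$ be the largest power of two with $s^3\le R$, and put $\ell=1/s$. Then $\ell^3\le8/R$ and $s\le\sqrt m$. Since $T\ge m^{3/5}$, we also have $s^2\le T$. The squares of side $\ell$ are *tiles*. A square is *occupied* by $M$ if it contains a pair of $M$, afloat or not.

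**Lemma 12.** For each square $Q$ with $|Q|\le\ell$, take $T_0\ge T/4$ independent samples from $p$. Different squares may share samples. Let $\hat h(Q,M)$ be the fraction of these samples in which $Q$ is empty for $M$. With probability at least $1/2$, all allocations $M$ satisfy
$$\hat\Psi(M):=\sum_{|Q|\le\ell}|Q|^3\,\hat h(Q,M)=\Theta\big(\Psi^\ell_p(M)\big).$$

*Proof.* Let $Q$ contain $m_Q$ stations, and put
$$\varepsilon_Q=\max_M\max\big\{0,\ \hat h(Q,M)-2h_p(Q,M),\ \tfrac12h_p(Q,M)-\hat h(Q,M)\big\}.$$
If $m_Q=0$, then $\varepsilon_Q=0$. A binomial variable $Y$ with mean $\mu$ satisfies $\mathbb E\exp(Y-2\mu)\le1$ and $\mathbb E\exp(\mu/2-Y)\le1$. Allocations have at most $(n+1)^{m_Q}$ different restrictions to $Q$. So for $m_Q\ge1$,
$$\mathbb E\exp(T_0\varepsilon_Q)\le1+2(n+1)^{m_Q}\le(n+1)^{3m_Q}.$$
By Jensen's inequality, $\mathbb E\,\varepsilon_Q\le3m_Q\ln(n+1)/T_0$.

On each level the numbers $m_Q$ sum to $m$. Hence $\varepsilon=\sum_{|Q|\le\ell}|Q|^3\varepsilon_Q$ has expectation $O(\ell^3m/T)=O(m^{-1/2})$. By Markov's inequality, $\varepsilon=O(m^{-1/2})$ with probability at least $1/2$.

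For every $M$ we have $\hat\Psi\le2\Psi_p^\ell+\varepsilon$ and $\Psi_p^\ell\le2\hat\Psi+2\varepsilon$. Unoccupied squares are always empty, so both $\hat\Psi(M)$ and $\Psi_p^\ell(M)$ are at least $\Phi^\ell(M)\ge1/(6\sqrt m)$. This absorbs $\varepsilon$. ∎

**Theorem 13.** For fixed $n$ and $m^{3/5}\le T\le m^{3/2}$, every instance has an observed $T$-simplification of distortion $O(R^{2/3})$.

*Proof.* Let $p'$ be the empirical distribution of $T$ samples for which Lemma 12 holds. Then $\Psi^\ell_{p'}=\Theta(\Psi^\ell_p)$. By Lemma 2(iii), $\Psi_{p'}/\Psi_p$ lies between $\Omega(1/s)$ and $O(s)$. ∎

### 5.3 Sampling with Flooded Tiles

Sampling loses a factor $s$ in each direction. We remove the overestimate by declaring half of the sea afloat in every sample.

Let $s\ge2$. Split each square of side $2\ell$ into an upper and a lower *domino* of two tiles. Give the $s^2/2$ dominoes distinct nonzero labels $y\in\mathbb F_2^{2\log_2s}$. Each of the $s^2$ vectors $v$ in this space defines a *pattern*. It *keeps* the left tile of domino $y$ if $\langle v,y\rangle=0$, and the right tile otherwise. The other tile is *flooded*. Under a uniform pattern, each tile is kept with probability $1/2$, and tiles in different dominoes are kept pairwise independently.

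Draw $T'=s^2\lfloor T/s^2\rfloor\ge T/2$ independent samples from $p$. Assign patterns to them in advance, using each pattern equally often. To each sample add all pairs located in its flooded tiles. Let $p'$ give weight $1/T'$ to each resulting state.

**Lemma 14.** For every outcome of the samples and every $M$,
$$\sum_{|Q|>\ell}|Q|^3\,h_{p'}(Q,M)\le17\,\Phi(M)\le17\,\Psi_p(M).$$

*Proof.* The second inequality holds because $M\cap e\subseteq M$. In the first, the unoccupied squares contribute at most $\Phi(M)$.

Let $Q$ be larger than a tile and contain $j\ge1$ occupied tiles. It can be empty only if all of these are kept. If this ever happens, they lie in different dominoes, so $2j\le(|Q|/\ell)^2$. The number of them kept by a uniform pattern then has mean $j/2$ and variance $j/4$. Chebyshev's inequality gives $h_{p'}(Q,M)\le1/j$.

Let $i\ge1$ be minimal with $4^i\ge2j$. Then $4^i<8j$ and $4^i\le(|Q|/\ell)^2$. The $4^i$ descendants $i$ levels below $Q$ are therefore unions of tiles, and at least half of them are unoccupied. Summing over these unoccupied descendants $Q'$, we get $\sum_{Q'}|Q'|^3\ge|Q|^3/2^{i+1}$. Thus
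$$|Q|^3\,h_{p'}(Q,M)\le\frac{8|Q|^3}{4^i}\le16\cdot2^{-i}\sum_{Q'}|Q'|^3 .$$
A square has at most one ancestor $i$ levels above it. So the occupied squares contribute at most $16\sum_{i\ge1}2^{-i}\,\Phi(M)=16\,\Phi(M)$. ∎

**Theorem 15.** For fixed $n$ and $m^{3/5}\le T\le m^{3/2}$, every instance has a $T$-simplification of distortion $O(R^{1/3})$.

*Proof.* If $s=1$, use Theorem 13. Otherwise take $p'$ as above. Every tile is kept in exactly $T_0=T'/2\ge T/4$ samples. Apply Lemma 12, using for each square the samples in which its tile is kept.

In the other half of the states, this square is empty only if it is unoccupied, and then $\hat h=1$. Hence $\hat h/2\le h_{p'}\le\hat h$ for all squares of side at most $\ell$. With probability at least $1/2$, we thus have $\Psi^\ell_{p'}=\Theta(\Psi^\ell_p)$.

Lemma 14 now gives $\Psi_{p'}=O(\Psi_p)$. Lemma 2(iii) gives $\Psi_{p'}\ge\Psi^\ell_{p'}=\Omega(\Psi_p/s)$. The distortion is $O(s)$. ∎

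**Corollary 16.** In the model of Section 3 with fixed $n$, constant worst-case distortion requires and is achieved by $\Theta(m^{3/2})$ states. With $O(m)$ states, the worst-case distortion is $\Omega(m^{1/6}/\log^{4/3}m)$, and $m$ states achieve $O(m^{1/6})$.

*Proof.* Combine Theorems 7 and 15, noting that the best distortion is nonincreasing in $T$. ∎

## 6. Discussion

For fixed $n$, both rules of [1] use $O(m)$ states. Table 1 compares the options at this budget.

| Simplification | Worst case |
|---|---|
| Sorting by availability [1] | optimum too expensive by a factor $m^{1/2}$ |
| Best reweighted observed states | distortion $m^{1/3}$ |
| Best arbitrary states | distortion $m^{1/6}$ |

*Table 1: Loss with $\Theta(m)$ states, up to constant and logarithmic factors.*

The guarantee of the nested model can thus be improved polynomially with the same order of states, but no rule of that size has constant distortion. Correlated water levels alone do not change either conclusion.

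The distortion bounds tolerate several changes to the model. Speeds or incident densities that vary within constant factors change all costs by constant factors. Since all costs are $\Omega(m^{-1/2})$, the same is true if the sea is replaced by a sufficiently fine regular grid of $O(m)$ zones, or if coinciding stations are moved slightly apart.

There are also limits. The hard instance has stations throughout the sea and an artificial tide, and its constants are large. It does not contradict the good results that [1] reports for 55 real stations. Moreover, distortion concerns all allocations. A rule that already knows an optimal allocation keeps it optimal with a single state, in which only that allocation is afloat. Our statements about decisions are therefore those of Theorems 10 and 11.

## 7. Conclusion

For uniform incidents in a square sea, under the assumptions of Section 3 and for $m^{3/5}\le T\le m^{3/2}$, the best worst-case distortion with $T$ tide states is $(m^{3/2}/T)^{1/3}$ up to logarithmic factors. It is attained by sampling the tide and flooding half of the sea in each sample. Observed states alone achieve only the square of this factor.

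### 7.1 Further research

First, the logarithmic gaps and the range $T<m^{3/5}$ remain open. Second, we do not know whether the exponent $1/5$ in Theorem 10 is optimal. Finally, it would be useful to know the trade-off for incidents concentrated along a coast, and for tides with few harmonic constituents and small phase lags.
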